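# Sharp Worst-Case Sample Sizes for Discovering Edges of Large Bayesian Networks under False Discovery Rate Control

Claude

*Autonomous unpublished manuscript*

## Abstract

How many observations are needed to discover an edge of a Bayesian network on $N$ variables while controlling the false discovery rate (FDR)? We study networks in which every non-adjacent pair has a separating set of at most $d$ variables, with $d$ fixed. Faithfulness is not assumed. We assign to each edge $e$ a capacity $c_e$, the smaller of a shared information and a normalized Wyner common information.

Suppose that a fixed discrete or Gaussian subnetwork occurs order $N$ times as an independent component. For every sufficiently small FDR level, $(1+o(1))\log N/c_e$ observations suffice to find almost all copies of its edge $e$. In the worst case over the other components, no procedure succeeds with fewer. Sufficiency extends to Gaussian networks with bounded spectrum and to weakly dependent discrete networks, provided that order $N$ edges are above the threshold.

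The threshold is attained by a polynomial-time algorithm that controls the FDR at every sample size. It shortlists and tests pairs on the same data, yet corrects for multiplicity only over the shortlist. In a Gaussian example with a small partial correlation $\lambda$, it needs about $\log N/\lambda$ observations. Family-wise error control, and the step-up rule applied to valid $p$-values for all pairs, need at least about $2\log N/\lambda^2$.

**Keywords:** Bayesian networks, false discovery rate, skeleton, sample complexity, common information

## 1. Introduction

When a network is learned from measurements on thousands of genes or brain regions, its edges are reported as findings. The investigator wants few of them to be false, and also wants to know which edges the data can support at all. An error guarantee answers only the first concern. It does not say whether an edge was missed because the method was conservative or because no valid method could have found it.

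Li and Wang (2009) placed a step-up FDR procedure inside the PC algorithm and proved asymptotic FDR control for a fixed faithful network. They found the method conservative and proposed a heuristic that stops counting a pair once it has been eliminated. The heuristic had more power in their experiments. They left open both its validity and the behavior of their methods as the network grows.

Later work has concentrated on validity. Strobl et al. (2019) derived edge-specific $p$-values under an assumption of no type II errors. Jahn et al. (2026) obtained finite-sample guarantees that cover orientations, under a weak form of faithfulness. Bortolato and Roma (2026) controlled the FDR of the skeleton with e-values and an exhaustive search over small conditioning sets. They also observed that correcting only over the edges kept by PC can fail. These works do not determine the best achievable power.

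Work on sample complexity has mostly concerned recovery of the entire graph (Zuk et al., 2006; Kalisch and Bühlmann, 2007; Ghoshal and Honorio, 2017; Gao et al., 2025). If $\lambda$ is the weakest conditional dependence across an edge, the characteristic requirement is of order $\log N/\lambda^2$. This is severe, because small values of $\lambda$ are common (Uhler et al., 2013). For a single regression coefficient, Cai and Guo (2017) showed that not knowing $d$ relevant covariates costs order $d\log N/m$ in accuracy from $m$ observations.

In this paper we determine the worst-case sample size for FDR control edge by edge, including its constant. Separating sets have bounded size throughout.

- We show that the heuristic of Li and Wang is invalid, but that its principle can be made rigorous. A shortlist chosen on the test data suffices for the multiplicity correction if its scores are stable and clear a margin (Proposition 1 and Theorem 1).
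- In well-conditioned Gaussian and weakly dependent discrete networks, the resulting algorithm finds each edge whose capacity exceeds $\log N/m$ by a fixed margin, provided that there are order $N$ such edges (Theorem 2).
- For every fixed discrete or Gaussian subnetwork, this threshold is optimal among all procedures, at small FDR levels and in the worst case over the rest of the network (Theorem 3).
- Family-wise error control and step-up correction over all pairs can each need more observations by an arbitrarily large factor (Theorem 4).

Screening before testing is usually justified by splitting the sample (Wasserman and Roeder, 2009) or by independence of the two statistics under the null hypothesis (Bourgon et al., 2010). Splitting would lose the optimal constant here, and independence fails. Closest to our argument is the locally simultaneous inference of Zrnic and Fithian (2024), which corrects over plausible selections. They obtain these from a simultaneous confidence region. Our margin does not depend on the number of hypotheses.

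The two information measures are classical. Common information is due to Wyner (1975). Shared information arose in secret-key agreement (Csiszár and Narayan, 2004), and Chan et al. (2016) developed its use for clustering. For two variables, the corresponding threshold resembles that of database alignment (Dai et al., 2019).

Section 2 presents the algorithm and the threshold. Section 3 compares it with other forms of error control, and Section 4 discusses limitations. All proofs are in Appendix A.

## 2. Controlling FDR at the Optimal Sample Size

### 2.1 Notations and Preliminaries

A *network* is a directed acyclic graph (DAG) on a vertex set $V$, together with a distribution $P$ that is Markov to it. We observe $m$ independent draws of $X_V\sim P$. Logarithms are natural.

| Symbol | Meaning |
|---|---|
| $N$, $H$ | the numbers of vertices and of unordered pairs |
| $R$ | the rate $\log N/m$ |
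| $e=a\sim b$ | an unordered pair |
| $P_S$ | the distribution of $X_S$ |
| $I(a;b\mid C)$ | conditional mutual information |
| $\rho_{ab\mid C}$ | partial correlation |
| $p_{a\perp b\mid C}$ | a valid $p$-value for $X_a\perp X_b\mid X_C$ |
| $h_n$ | $1+1/2+\dots+1/n$ |

A $p$-value is *valid* if $\Pr(p\le x)\le x$ under its null hypothesis. Conditioning sets for $a\sim b$ exclude $a$ and $b$. A reported pair is *false* if it is not adjacent in the DAG. The FDR is the expected fraction of reported pairs that are false, with $0/0=0$.

We fix an integer $d\ge1$ and assume the following.

**(A1)** Every non-adjacent pair is separated in the DAG by a set of at most $d$ vertices.

This holds whenever all in-degrees are at most $d$.

### 2.2 Counting Only the Surviving Pairs

The step-up rule of Benjamini and Hochberg (1995) finds the largest $i$ with $p_{(i)}\le qi/H^*$ and rejects the $i$ smallest $p$-values. Li and Wang apply it to the largest $p$-value seen so far for each pair. They rerun it after every update and delete the pairs that it does not reject. Their heuristic, PC$_{\mathrm{fdr}*}$, drops deleted pairs from the list. In the form they use in practice, $H^*$ is the current length of the list.

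**Proposition 1** *Consider the faithful star $X_i=X_0+\xi_i$, $1\le i<N$, where $X_0$ and the $\xi_i$ are independent standard Gaussians. Run this heuristic with exact partial-correlation tests in any fixed order. For every $q\in(0,1)$,*
$$\lim_{N\to\infty}\liminf_{m\to\infty}\mathrm{FDR}=1.$$

### 2.3 The Shortlist Algorithm

We give each pair a screening score $F_e$, computed from the data. The scores are *$L$-stable* if replacing one observation changes each of them by at most $L$.

**Algorithm 1** Shortlist-skeleton

**Input:** the data, the level $q$, $L$-stable scores, a list size $n$, and a floor $\delta\in(0,1)$.

1. Let $F_*$ be the $(n+1)$th largest score, or $-\infty$ if $n\ge H$.
2. Shortlist the pairs with $F_e>F_*+4L\sqrt{m\log(6/\delta)}$.
3. For each shortlisted pair, let $p_e=\max\{\delta,\ \max_{|C|\le d}p_{a\perp b\mid C}\}$.
4. Apply the step-up rule to these values with $H^*=2nh_n$, and report the rejected pairs.

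Step 3 draws conditioning sets from all of $V$, so a missed edge cannot hide a separating set.

**Theorem 1** *Assuming (A1), Algorithm 1 has FDR at most $q$ for all $m$ and $N$, all valid $p$-values, all $L$-stable scores, and all fixed choices of $n$ and $\delta$.*

The scores and $p$-values may depend on each other arbitrarily. The proof applies to any family of hypotheses tested on independent observations.

### 2.4 The Capacity of an Edge

We consider two model classes. In a *discrete* network, each variable has at most $K$ values. In a *Gaussian* network, $P=\mathcal N(0,\Sigma)$ and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. We also fix an integer $k\ge2$, the largest number of variables used in one screening statistic.

**Definition 1** *The total correlation of disjoint sets $B_1,\dots,B_r$ is*
$$\mathrm{TC}(B_1,\dots,B_r)=\mathrm{KL}\big(P_{B_1\cup\dots\cup B_r}\,\big\|\,P_{B_1}\otimes\dots\otimes P_{B_r}\big).$$
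*The shared information $\mathrm{SI}(S)$ is the minimum of $\mathrm{TC}(B_1,\dots,B_r)/(r-1)$ over partitions of $S$ into $r\ge2$ blocks.*

**Definition 2** *For discrete variables, the conditional common information is*
$$W(a;b\mid C)=\inf\{I(X_a,X_b;Z\mid X_C):\ X_a\perp X_b\mid (X_C,Z)\},$$
*where $Z$ ranges over finite-valued auxiliary variables. For Gaussian variables, we set $W(a;b\mid C)=\operatorname{artanh}|\rho_{ab\mid C}|$.*

The Gaussian expression is the known value of Wyner's quantity for a Gaussian pair (Xu et al., 2016).

**Definition 3** *The capacity of $e=a\sim b$ is $c_e=\min(s_e,w_e)$, where*
$$s_e=\max_{S\ni a,b,\ |S|\le k}\mathrm{SI}(S),\qquad w_e=\min_{|C|\le d}\frac{W(a;b\mid C)}{d-|C|}.$$
*Here $x/0=\infty$ for $x>0$, and $0/0=0$.*

The term $s_e$ governs whether $a$ and $b$ can be recognized as related among $N$ variables. It is at least $I(a;b)$, and neighbors can increase it. The term $w_e$ governs whether one can rule out that $C$ and $d-|C|$ unidentified variables explain their dependence.

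We call $e$ *$\varepsilon$-clear* if
$$s_e\ge R+\varepsilon\quad\text{and}\quad W(a;b\mid C)\ge(d-|C|)R+\varepsilon\ \text{ for all }|C|\le d.$$
Thus $c_e>R$ exactly when $e$ is $\varepsilon$-clear for some $\varepsilon>0$. Under (A1), every such pair is an edge.

### 2.5 Asymptotic Performance

Let $m\to\infty$, with the network depending on $m$ and with $d$, $k$, and $K$ or $\kappa$ fixed. Put $k_1=\max(k,d+2)$. For discrete networks we assume weak dependence.

**(A2)** For every $\eta>0$ there is an undirected graph $\Gamma$ on $V$, of maximum degree $e^{o(\sqrt m)}$, with the following property. If $|S|\le k_1$ and the subgraph induced on $S$ has components $B_1,\dots,B_r$, then $P_S\le e^\eta\,Q_1\otimes\dots\otimes Q_r$ for some distributions $Q_i$ on these components.

For example, (A2) holds for arbitrary probability tables if each vertex shares an ancestor with only $e^{o(\sqrt m)}$ others, counting a vertex as its own ancestor. Gaussian networks satisfy it automatically (Lemma 2).

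We use the following inputs in Algorithm 1.

- **Scores.** The score $F_e$ is $s_e$ evaluated at the empirical distribution. For this step only, Gaussian data are rounded to a fixed finite grid that depends on $\kappa$, $k$ and $\varepsilon$. These scores are $L$-stable with $L=6(1+\log m)/m$.
- **Tests.** Gaussian data use the exact partial-correlation test. Discrete data use $p_{a\perp b\mid C}=\min\{1,(m+1)^{K^{d+2}}e^{-m\hat I(a;b\mid C)}\}$, where $\hat I$ is the empirical information.
- **Tuning.** We take $n=\lceil Ne^{\sqrt m}\rceil$ and $\delta=e^{-2\sqrt m}$.

**Theorem 2** *Fix $q\in(0,1)$ and $\varepsilon>0$. Consider Gaussian networks satisfying (A1), or discrete networks satisfying (A1) and (A2). If at least $\varepsilon N$ edges are $\varepsilon$-clear, then Algorithm 1 reports each $\varepsilon$-clear edge with probability $1-o(1)$, uniformly over those edges.*

For the converse, a *module* is a fixed discrete or Gaussian network on at most $k$ vertices that satisfies (A1). Given a finite family $\mathcal F$ of networks, an *$\mathcal F$-network* is a disjoint union of independent copies of its members, with arbitrary vertex labels. Members of a family always satisfy (A1) and are either all discrete or all Gaussian.

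**Theorem 3** *Let $e$ be an edge of a module, and let $\log N/m\to R_0\in(c_e,\infty)$. There is a finite family $\mathcal F$, containing the module and consisting of networks on at most $k+d$ vertices, with the following property.*

*Suppose that a procedure has FDR at most $q$ on all $N$-vertex $\mathcal F$-networks. Then on one of them, which contains at least $N/(4(k+d))$ copies of the module, the expected fraction of copies of $e$ that it reports is at most*
$$3(k+d)^2q+o(1).$$
*In the discrete case, other members of $\mathcal F$ may have larger alphabets than the module.*

The procedure may be randomized, computationally unlimited, and designed with knowledge of $\mathcal F$. Requiring FDR control only for faithful distributions would not help it. Faithful parameters are dense (Meek, 1995; Spirtes et al., 2001), and for a fixed DAG and sample size the FDR is continuous in the parameters.

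Every $\mathcal F$-network satisfies (A2), and adding independent components does not change a capacity. The two theorems therefore give a sharp threshold.

**Corollary 1** *Let $e$ be an edge of a module, let $0<q<1/(3(k+d)^2)$, and let $\log N/m\to R_0\in(0,\infty)$.*

1. *If $R_0<c_e$, then for every finite family $\mathcal F$, Algorithm 1 controls the FDR and finds an expected fraction $1-o(1)$ of the copies of $e$ in every $\mathcal F$-network with order $N$ copies of the module.*
2. *If $R_0>c_e$, then for some finite family $\mathcal F$ no procedure does so.*

### 2.6 Computational Complexity

The scores take $O(mN^k)$ operations. Step 3 performs $O(\min(n,H)N^d)$ tests, which is at most $N^{d+1+o(1)}$ when $m=O(\log N)$. The algorithm is thus polynomial for fixed $d$ and $k$. On sparse graphs it will usually be slower than PC, which conditions only on current neighbors.

## 3. Comparison with Other Forms of Error Control

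Let $i_e=\min_{|C|\le d}I(a;b\mid C)$, a bounded-depth version of the edge strength used by Zuk et al. (2006). This quantity limits both conventional approaches.

**Theorem 4** *Let $e$ be an edge of a module, and let $\log N/m\to R_0\in(i_e,\infty)$. There is a finite family $\mathcal F$ containing the module such that each conclusion below holds on some $\mathcal F$-network with at least $N/(4k)$ copies of the module.*

1. *A procedure with family-wise error rate at most $\alpha$ on all $\mathcal F$-networks finds an expected fraction at most $\alpha+o(1)$ of the copies of $e$.*
2. *Suppose that the step-up rule with $H^*\ge H$ is applied to $p$-values for all pairs, each valid for non-adjacency on all $\mathcal F$-networks. Its expected fraction of copies found is at most its own FDR plus $o(1)$.*

As an example, let
$$X_a=X_c+\xi_a,\qquad X_b=X_c+\xi_b,$$
where $X_c,\xi_a,\xi_b$ are jointly Gaussian with unit variances, $X_c$ is independent of the noises, and $\operatorname{corr}(\xi_a,\xi_b)=\lambda\in(0,0.1]$. This distribution comes from a triangle with a strong common cause $c$ and a weak direct effect $a\to b$.

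Take $d=2$ and $k=3$. We have $\rho_{ab}=(1+\lambda)/2$ and $\rho_{ab\mid c}=\lambda$. Hence $s_e>0.14$ and $W(a;b)/2>0.27$, so
$$c_e=\operatorname{artanh}\lambda,\qquad i_e=-\tfrac12\log(1-\lambda^2).$$
The resulting asymptotic sample sizes are as follows.

| Form of control | $\lambda=0.1$ | Small $\lambda$ |
|---|---|---|
| Optimal FDR control | about $10\log N$ | about $\log N/\lambda$ |
| Step-up rule over all pairs | at least $199\log N$ | at least about $2\log N/\lambda^2$ |
| Family-wise error control | at least $199\log N$ | at least about $2\log N/\lambda^2$ |

The step-up rule over all pairs makes the weakest test of an edge pay for the search over $H$ pairs. Algorithm 1 charges that search to the strong marginal association.

## 4. Conclusions and Discussions

With separating sets of bounded size and a small FDR level, the worst-case sample size for an edge of a repeated discrete or Gaussian module is $(1+o(1))\log N/c_e$. One algorithm attains this value and remains valid without faithfulness. The idea behind the heuristic of Li and Wang, that most pairs should leave the multiplicity count, thus leads to an optimal procedure once a margin is imposed.

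The results have several limits. The lower bound is a worst case over the rest of the network, and a particular network may be easier. The parameters $d$ and $k$ are fixed, the power guarantee needs order $N$ discoverable edges, and orientations are not treated. Validity holds at every sample size, but optimality is asymptotic. The margin is conservative at moderate sample sizes, and we have not evaluated the algorithm empirically.

## Appendix A. Proof of Theorems

We use three standard facts.

**(F1) Convex distance** (Talagrand, 1995). On a product probability space, let
$$d_c(x,\mathcal A)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \inf_{y\in\mathcal A}\sum_i\alpha_i\mathbf 1\{x_i\ne y_i\}.$$
Then $\Pr(\mathcal A)\Pr(d_c(\cdot,\mathcal A)\ge u)\le e^{-u^2/4}$.

**(F2) Method of types** (Cover and Thomas, 2006). The empirical distribution $\hat Q$ of $m$ draws from $Q$ on $J$ points satisfies $\Pr(\mathrm{KL}(\hat Q\|Q)\ge x)\le(m+1)^Je^{-mx}$.

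**(F3) Wilks' distribution** (Anderson, 1984). Let $X_A$ and $X_U$ be independent nondegenerate centered Gaussian vectors, with $m\ge|A|+|U|$. Compute $\hat I(A;U)$ from the sample second-moment matrix. Then $e^{-2\hat I(A;U)}$ is distributed as a product of independent $\mathrm{Beta}((m-|U|-i+1)/2,\,|U|/2)$ variables, $i=1,\dots,|A|$.

### A.1 Finite-Sample Validity

The next lemma bounds a tail relative to the probability of selection, however small that probability is. The use of independent replicas is related to the monitor argument of Bassily et al. (2016).

**Lemma 1** *Let $Y$ be a function of $m$ independent observations that changes by at most $\ell$ when one is replaced. If $\pi=\Pr(Y>0)\le1/2$, then for $u>0$,*
$$\Pr(Y>u\ell\sqrt m)\le11\,\pi\,e^{-u^2/4}.$$

**Proof** Assume $\pi>0$, and call the left side $g$. Take $t=\lfloor1/(2\pi)\rfloor\ge1/(4\pi)$ independent data sets. The event $\mathcal A$ that $Y\le0$ on all of them has probability at least $1/2$.

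Suppose that $Y>u\ell\sqrt m$ on one data set. Reaching $\mathcal A$ then requires changing more than $u\sqrt m$ observations in that set. Weights $m^{-1/2}$ on its observations show that $d_c\ge u$. By (F1),
$$1-(1-g)^t\le2e^{-u^2/4}.$$
Since $tg\le t\pi\le1/2$, the left side is at least $1-e^{-tg}\ge3tg/4$. Hence $g\le(32/3)\pi e^{-u^2/4}$. ■

**Proof of Theorem 1** Let $\pi_e=\Pr(F_e>F_*)$. At most $n$ scores exceed $F_*$, so $\sum_e\pi_e\le n$. We claim that for every non-adjacent pair and every $x>0$,
$$\Pr(e\text{ is shortlisted},\ p_e\le x)\le2\pi_ex.\tag{1}$$

- If $x<\delta$, the event is empty.
- If $\pi_e>1/2$, note that $p_e$ is at least the $p$-value of a fixed separating set from (A1). The probability is therefore at most $x\le2\pi_ex$.
- Otherwise, apply Lemma 1 to $Y=F_e-F_*$, with $\ell=2L$ and $u=2\sqrt{\log(6/\delta)}$. The pair is shortlisted with probability at most $11\pi_e\delta/6\le2\pi_ex$.

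We finish as in Benjamini and Yekutieli (2001). Put $\beta=q/H^*$. If $e$ is one of $i$ reported pairs, then $\lceil p_e/\beta\rceil\le i\le n$. By summation by parts and (1), its expected contribution to the false fraction is at most
$$\sum_{j=1}^{n-1}\Big(\frac1j-\frac1{j+1}\Big)2\pi_ej\beta+\frac1n\,2\pi_en\beta=2\pi_e\beta h_n.$$
Summing over the non-adjacent pairs gives at most $2n\beta h_n=q$. ■

### A.2 Attaining the Capacity

We first check the inputs of Section 2.5. Replacing one observation changes an empirical entropy by at most $2(1+\log m)/m$. The ratio $\mathrm{TC}/(r-1)$ involves $r+1\le3(r-1)$ entropies, which gives the stated $L$. Under conditional independence, $\hat I(a;b\mid C)$ is at most the divergence of the empirical distribution from the true one. The discrete $p$-values are therefore valid by (F2).

Below, $\hat P$ is the empirical distribution in the discrete case. In the Gaussian case, it is the centered Gaussian distribution with the sample second moments. Informations under $\hat P$ are written $\hat I$.

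**Lemma 2** *Gaussian networks satisfy (A2), with centered Gaussian $Q_i$.*

**Proof** Join $u$ and $v$ if $|\Sigma_{uv}|>\theta$. Rows of $\Sigma$ have Euclidean norm at most $\kappa$, so the degrees are at most $\kappa^2/\theta^2$.

Let $D$ be the block-diagonal part of $\Sigma_S$ along the components, and put $\beta=\kappa k_1\theta$. Then $(1-\beta)D\preceq\Sigma_S\preceq(1+\beta)D$. The density of $P_S$ is therefore at most $((1+\beta)/(1-\beta))^{k_1/2}$ times that of $\mathcal N(0,(1+\beta)D)$. Choose $\theta$ small. ■

**Lemma 3** *Let $A$ and $U$ be disjoint, with $|A|+|U|\le d+2$ and no $\Gamma$-edge between them. Uniformly for bounded $x>0$,*
$$\Pr(\hat I(A;U)\ge x)\le m^{O(1)}e^{m\eta-mx}.$$

**Proof** By (A2), at the cost of a factor $e^{m\eta}$ we may assume that $X_A$ and $X_U$ are independent. The discrete case then follows from (F2).

In the Gaussian case, each beta variable in (F3) has a moment of order $-(m-d-2)/2$ that is $O(m^{|U|/2})$. Hence $E\,e^{(m-d-2)\hat I}\le m^{O(1)}$, and Markov's inequality applies. ■

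**Lemma 4** *For every $\varepsilon'>0$ there is $\gamma>0$, depending only on $\varepsilon'$, $d$, and $K$ or $\kappa$, with the following property. Let $A=\{a,b\}\cup C$, and let $U$ be disjoint from $A$ with $|C|+|U|\le d$. Let $Q$ be a discrete or nondegenerate centered Gaussian distribution on $A\cup U$, according to the model class. If the cell probabilities or covariances of $Q_A$ are within $\gamma$ of those of $P_A$, and $I_Q(a;b\mid C\cup U)\le\gamma$, then*
$$W_P(a;b\mid C)\le I_Q(A;U)+\varepsilon'.$$

**Proof** *Discrete case.* Otherwise there are counterexamples $(P^i,Q^i)$ with $\gamma\to0$. Along a subsequence, $|C|$ and $|U|$ are constant, $Q^i\to Q$, and $P^i_A\to Q_A$. Under $Q$, we have $X_a\perp X_b\mid X_{C\cup U}$.

Write $P_A^i=(1-\beta_i)Q_A+\beta_i\nu_i$ with $\beta_i\to0$. On the first mixture component, let $Z=X_U$, drawn from $Q$ given $X_A$. On the second, let $Z=(*,X_a)$ for a new symbol $*$. This $Z$ is admissible in Definition 2, and the law of $(X_A,Z)$ tends to $Q$ on a fixed finite alphabet. Hence
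$$\limsup_i W_{P^i}(a;b\mid C)\le I_Q(a,b;U\mid C)\le I_Q(A;U)=\lim_iI_{Q^i}(A;U),$$
a contradiction.

*Gaussian case.* We use an inequality related to the relaxed common information of Gastpar and Sula (2019). Under $Q$, let $M\succeq M'$ be the covariance matrices of $(X_a,X_b)$ given $X_C$ and given $X_{C\cup U}$. Rescale so that $M$ has unit diagonal and correlation $\rho\ge0$. Let $M'$ have standard deviations $\sigma_a,\sigma_b$ and correlation $\rho'$.

Evaluating both matrices on $(1,-1)$ gives $\sigma_a\sigma_b(1-\rho')\le1-\rho$. Thus $\det M'\le(1-\rho)^2(1+\rho')/(1-\rho')$, and
$$I_Q(A;U)\ge\tfrac12\log\frac{\det M}{\det M'}\ge\operatorname{artanh}\rho-\operatorname{artanh}\rho'.$$
As $\gamma\to0$, both $\rho'$ and $\operatorname{artanh}\rho-W_P(a;b\mid C)$ tend to zero uniformly. ■

**Proof of Theorem 2** Take $\eta=\varepsilon/4$ in (A2). Shared informations are bounded in either model class, so the existence of a clear edge implies $R=O(1)$.

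*Step 1: rounding.* In the Gaussian case, total correlations under successively finer grids increase to their unrounded values. They are continuous on a compact set of covariance matrices, so the convergence is uniform by Dini's theorem. Fix a grid that lowers every $s_e$ by at most $\varepsilon/4$. Rounding preserves (A2).

*Step 2: few scores are large.* There are at most $N^re^{o(\sqrt m)}$ sets $S$ of size at most $k$ with $r$ components in $\Gamma$. Suppose that $r\ge2$ and that the empirical shared information of $S$ exceeds $R+\varepsilon/4$. Then its empirical distribution has divergence more than $(r-1)(R+\varepsilon/4)$ from $Q_1\otimes\dots\otimes Q_r$. By (A2) and (F2), this has probability at most
$$m^{O(1)}e^{m\eta}e^{-m(r-1)(R+\varepsilon/4)}\le m^{O(1)}N^{-(r-1)}.$$
Including all sets with $r=1$, the expected number of scores above $R+\varepsilon/4$ is at most $Ne^{o(\sqrt m)}=o(n)$. Hence $F_*\le R+\varepsilon/4$ with probability $1-o(1)$.

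For a clear edge, apply the law of large numbers to a set attaining $s_e$. Uniform continuity of entropy gives $F_e\ge R+\varepsilon/2$ with probability $1-o(1)$, uniformly in $e$. The margin in Algorithm 1 is $O(m^{-1/4}\log m)$, so the edge is shortlisted with probability $1-o(1)$.

*Step 3: no set appears to separate a clear edge.* Given $|C|\le d$, consider the subgraph of $\Gamma$ induced on $C\cup\{a,b\}$. Let $C_0$ contain the vertices of $C$ connected to $a$ or $b$ in this subgraph. Put $A=\{a,b\}\cup C_0$ and $U=C\setminus C_0$. There are $e^{o(\sqrt m)}$ possibilities for $C_0$, and no $\Gamma$-edge joins $A$ to $U$.

Take $\gamma$ from Lemma 4 with $\varepsilon'=\varepsilon/4$. With probability $1-o(1)$, the following hold for all $C$ simultaneously:

- $\hat P_A$ is within $\gamma$ of $P_A$, because each failure has probability $e^{-\Omega(m)}$.
- $\hat I(A;U)\le|U|R+\varepsilon/2$, by Lemma 3 and a union bound over at most $N^{|U|}=e^{m|U|R}$ sets $U$ of each size.

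If also $\hat I(a;b\mid C)\le\gamma$, Lemma 4 gives $W(a;b\mid C_0)\le(d-|C_0|)R+3\varepsilon/4$. This contradicts clearness. Hence $\hat I(a;b\mid C)>\gamma$ for all $C$.

Every $p$-value for this edge is then at most $m^{O(1)}e^{-m\gamma}<\delta$. For the Gaussian test, this follows from the moment calculation in Lemma 3, since under the null hypothesis $1-\hat\rho^2\sim\mathrm{Beta}((m-|C|-1)/2,1/2)$.

*Step 4: the step-up rule.* Each clear edge is shortlisted with $p_e=\delta$ with probability $1-o(1)$, uniformly. By Markov's inequality, at least $\varepsilon N/2$ of them have this property with probability $1-o(1)$. Since $H^*=O(mNe^{\sqrt m})$, eventually $\delta\le q\varepsilon N/(2H^*)$. All these edges are then reported. ■

### A.3 The Converse

Let $Q$ be a distribution on blocks $B_0,\dots,B_j$. For nonempty $T\subseteq\{1,\dots,j\}$, let $D_T$ be the total correlation of the blocks indexed by $\{0\}\cup T$. Call $Q$ *concealable* if $D_T<|T|R_0$ for all such $T$.

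The next lemma is a form of soft covering (Wyner, 1975; Steinberg, 1998).

**Lemma 5** *Let $Q$ be concealable, and let $\nu\ge e^{m(R_0-o(1))}$. Observe $m$ samples from one copy of $B_0$ and from $\nu$ copies of each other block. Under $\mathbb P_0$, all copies are independent, with their $Q$-marginals. Under $\mathbb P_1$, one copy of each other block is chosen uniformly and independently. These copies and $B_0$ jointly follow $Q$, and the rest remain independent. Then $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\to0$.*

**Proof** For a choice $l\in\{1,\dots,\nu\}^j$, let $\Lambda_l$ be the likelihood ratio against $\mathbb P_0$. Let $\Lambda_{l,T}$ be the corresponding ratio for the blocks $\{0\}\cup T$. Then $d\mathbb P_1/d\mathbb P_0=\Lambda=\nu^{-j}\sum_l\Lambda_l$.

Choose $\gamma>0$ with $D_T+2\gamma<|T|R_0$ for all nonempty $T$. Let $\mathcal G_l$ be the event that $\Lambda_{l,T}\le e^{m(D_T+\gamma)}$ for all nonempty $T$, and put $\Lambda'=\nu^{-j}\sum_l\Lambda_l\mathbf 1_{\mathcal G_l}$. The law of large numbers under $Q$ gives $E_0\Lambda'\to1$.

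If $l$ and $l'$ agree exactly on $T$, integrating out the copies used only by $l'$ gives
$$E_0[\Lambda_l\mathbf 1_{\mathcal G_l}\Lambda_{l'}]=E_0[\Lambda_l\mathbf 1_{\mathcal G_l}\Lambda_{l,T}].$$
This is at most $e^{m(D_T+\gamma)}$ for nonempty $T$, and at most $1$ for empty $T$. Such pairs form a fraction at most $\nu^{-|T|}$ of all pairs. Therefore
$$E_0\Lambda'^2\le1+\sum_{T\ne\emptyset}\nu^{-|T|}e^{m(D_T+\gamma)}=1+o(1).$$
Thus $\Lambda'\to1$ in $L^2$. Since $\Lambda\ge\Lambda'$ and $E_0(\Lambda-\Lambda')\to0$, we get $E_0|\Lambda-1|\to0$. ■

**Proof of Theorem 3** Let the module have vertex set $V_0$ and law $\mu$, and write $X=X_{V_0}$. We construct a concealable $Q$ on $k'\le k+d$ vertices, with $a\in B_0$. A unit on these vertices is *linked* if it follows $Q$, and *unlinked* if its blocks are independent.

One of these two types will be *genuine*, consisting of the module and possibly some isolated vertices. The other will be *fake*, with a DAG that satisfies (A1) and lacks $a\sim b$.

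*Case 1: $R_0>s_e$.* Write $\mathrm{Ent}$ for entropy, or differential entropy in the Gaussian case. Among partitions of $V_0$ minimizing $\sum_B(\mathrm{Ent}(X_B)-R_0)$, choose one with the fewest blocks. This is the partition criterion of Chan et al. (2016).

Splitting a block cannot lower the sum, so every non-singleton block has shared information at least $R_0$. Hence $a$ and $b$ lie in different blocks. Merging $r\ge2$ blocks strictly raises the sum, so their total correlation is less than $(r-1)R_0$.

Thus $Q=\mu$ is concealable, with $B_0$ the block of $a$. Linked units are genuine. Unlinked units, with a complete DAG on each block, are fake.

*Case 2: $R_0>w_e$.* Choose $C$ attaining $w_e$, and put $j=d-|C|$. We extend $\mu$ by mutually independent variables $Y_1,\dots,Y_j$ such that
$$X_a\perp X_b\mid(X_C,Y),\qquad I(X;Y_T)<|T|R_0\quad(T\ne\emptyset).\tag{2}$$
If $j=0$, then $W(a;b\mid C)=0$. Since $W(a;b\mid C)\ge I(a;b\mid C)$, condition (2) already holds. Assume now that $j\ge1$, so $W(a;b\mid C)<jR_0$. In both constructions below, the remaining module variables are drawn from $\mu$ given $(X_a,X_b,X_C)$.

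For a Gaussian module, put $\rho=|\rho_{ab\mid C}|$. Let the $Y_i$ be standard Gaussians independent of $X_C$, and put $Z=j^{-1/2}\sum_iY_i$. Generate the standardized residuals of $X_a$ and $X_b$ given $X_C$ as
$$\sqrt\rho\,Z+\sqrt{1-\rho}\,\xi_a,\qquad\pm\sqrt\rho\,Z+\sqrt{1-\rho}\,\xi_b,$$
with independent standard Gaussian noises and the sign of $\rho_{ab\mid C}$. Then
$$I(X;Y_T)=-\tfrac12\log\Big(1-\frac{2\rho}{1+\rho}\frac{|T|}{j}\Big)\le\frac{|T|}{j}\operatorname{artanh}\rho,$$
by convexity in $|T|$. This proves (2).

For a discrete module, choose $Z$ in Definition 2 with $I(X_a,X_b;Z\mid X_C)<jR_0$. Represent it as $Z=g(X_C,\tau)$, where $\tau$ is uniform on $[0,1)$ and independent of $X_C$. The functions $g(x_C,\cdot)$ are step functions, with $J$ jumps in total. Write
$$\tau=\frac{\zeta+\omega}{M},\qquad\zeta=\zeta_1+\dots+\zeta_j\pmod M,$$
where the $\zeta_i$ are independent uniform residues and $\omega$ is independently uniform on $[0,1)$.

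Cut $[0,1)$ at the fractional parts of $M$ times the jump points, and let $\bar\omega$ be the cell containing $\omega$. Then $Z$ is a function of $(X_C,\zeta,\bar\omega)$. Set $Y_1=(\zeta_1,\bar\omega)$ and $Y_i=\zeta_i$ for $i>1$. The conditional independence in (2) holds, and
$$I(X;Y)=I(X_a,X_b;Z\mid X_C)<jR_0.$$

A proper subset of the $\zeta_i$ is independent of $(X,\bar\omega)$. Hence $I(X;Y_T)\le I(X;\bar\omega)$ for proper $T$. The value of $\omega$ affects $Z$ for at most $J$ values of $\zeta$, so the law of $X$ given $\bar\omega$ is within $J/M$ of $\mu$ in total variation. For large $M$, this gives $I(X;\bar\omega)<R_0$ and proves (2).

In Case 2, take $B_0=V_0$ and $B_i=\{Y_i\}$. By (2), the extension is concealable. Unlinked units are genuine. For a linked unit, order the vertices as $Y,C,a,b$, followed by the rest, and take the complete DAG with $a\to b$ removed. The law is Markov to this DAG. Its only non-adjacent pair is separated by the $d$ parents of $b$, so linked units are fake.

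*The random network.* Let $t=\lfloor N/k'\rfloor$. Make $t$ labelled copies of each block, and leave any remaining vertices isolated. Draw independent uniform permutations $\sigma_1,\dots,\sigma_j$. Unit $u$ consists of copy $u$ of $B_0$ and copy $\sigma_i(u)$ of each $B_i$. Make each unit linked or unlinked by an independent fair coin. The pieces used form the finite family $\mathcal F$.

Fix $u$. Condition on the types of all other units and on the blocks assigned to the other linked units. In each pool $i\ge1$, the same number $\nu$ of copies remains, and $\nu\ge t/3$ with probability $1-o(1)$. The indices $\sigma_i(u)$ are independent and uniform among these copies.

The data from these copies and from copy $u$ of $B_0$ follow $\mathbb P_0$ or $\mathbb P_1$ of Lemma 5, according to the type of $u$. All other data are independent of them, with a law that does not depend on that type. The laws of the full data given the two types are therefore $o(1)$ apart in total variation, uniformly in $u$.

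*Counting errors.* Let $\mathcal A_u$ be the event that the procedure joins the $a$-vertex of unit $u$ to some copy of $b$. If $u$ is genuine, finding its edge $e$ implies $\mathcal A_u$. If $u$ is fake, $\mathcal A_u$ gives a false discovery, and different units give different false discoveries.

Let $f$ count the fake units for which $\mathcal A_u$ occurs. The total variation bound gives
$$E[\text{copies of }e\text{ found}]\le Ef+o(t).$$
There are at most $t\binom{k'}2$ true edges and $f\le t$, so the false fraction is at least $f/(tk'^2)$. Hence $Ef\le qtk'^2$.

With probability $1-o(1)$, at least $t/3$ units are genuine. For some such realization of the network, the expected number of copies found is at most $t(k'^2q+o(1))$. Dividing by $t/3$ completes the proof. ■

### A.4 Other Forms of Error Control

**Proof of Theorem 4** Choose $C$ attaining $i_e$, and define
$$\mu'=\mu(x_C)\,\mu(x_a\mid x_C)\,\mu(x_b\mid x_C)\,\mu(x_{\rm rest}\mid x_a,x_b,x_C),$$
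choosing undefined conditionals arbitrarily. As above, $\mu'$ is Markov to a complete DAG with $a\sim b$ removed, and this DAG satisfies (A1). Also, $\mathrm{KL}(\mu\|\mu')=i_e$. Let $\mathcal F$ contain the module, this network, and an isolated vertex.

Put $t=\lfloor N/|V_0|\rfloor$ and fix $i_e<R_1<R_2<R_0$. Call a unit *typical* if the likelihood ratio of $\mu$ to $\mu'$ on its data is at most $e^{mR_1}$. Under $\mu$, this has probability $1-o(1)$.

For part 1, let each of $t$ units follow $\mu$ or $\mu'$ by an independent fair coin. Given the data, the types are independent, and each typical unit follows $\mu'$ with probability at least $e^{-mR_1}/2$. Reporting $e$ in more than $e^{mR_2}$ typical units therefore causes an error with conditional probability $1-o(1)$. The procedure can do so with probability at most $\alpha+o(1)$.

Otherwise, it finds at most $e^{mR_2}=o(t)$ typical copies. The expected number of atypical genuine copies is also $o(t)$. Averaging over realizations with at least $t/3$ genuine units proves part 1.

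For part 2, let all $t$ units follow $\mu$. Replacing one by $\mu'$ makes its $p$-value a null $p$-value. Changing measure on the typical event gives
$$\Pr(p_e\le e^{-mR_2})\le o(1)+e^{m(R_1-R_2)}=o(1).$$
If the step-up rule rejects any $p$-value above $e^{-mR_2}$, it reports at least $He^{-mR_2}/q$ pairs. This is of larger order than $N$, while there are only $O(N)$ true edges. The false fraction is then $1-o(1)$, so this event has probability at most $\mathrm{FDR}+o(1)$. Outside it, the expected fraction of copies found is $o(1)$. ■

**Proof of Proposition 1** Fix $\varepsilon\le1/4$. Call a $p$-value *low*, *middle* or *high* according as it lies in $[0,\varepsilon q]$, $(\varepsilon q,q]$ or $(q,1]$.

As $m\to\infty$, all tests of true dependences are low with probability tending to one. For leaves $i,j$ and any $C\ni0$, the statistic $\sqrt m\,\hat\rho_{ij\mid C}$ differs by $o_P(1)$ from the normalized sample sum of $\xi_i\xi_j$. All null tests of a pair therefore fall in the same class with probability tending to one. These classes are asymptotically independent across pairs, with probabilities $\varepsilon q$, $(1-\varepsilon)q$ and $1-q$.

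Suppose that no pair with a low current value has yet been deleted. Then the leaf pairs receive their first test given $\{0\}$ in a fixed order. Let $A$ and $B$ count the low and middle outcomes so far.

At any run of the step-up rule, the list has at least $N-1+A$ low values and at most $B$ middle values. It has at most one high value, because every run deletes all high values. All low values therefore survive if
$$B+1\le(1/\varepsilon-1)(N-1+A).$$
A sufficient condition is $B-(1/\varepsilon-1)A\le(N-1)/(2\varepsilon)$.

In the limit, the left side of this last condition is a centered random walk. It has at most $(N-1)^2/2$ steps, each of variance at most $q/\varepsilon$. By Kolmogorov's inequality, the condition holds throughout with probability at least $1-2\varepsilon q$.

On that event every low leaf pair survives. As $N\to\infty$, there are $(1+o_P(1))\varepsilon qN^2/2$ such false edges, against $N-1$ true edges. The limiting FDR is thus at least $1-2\varepsilon q$. Letting $\varepsilon\to0$ finishes the proof. ■

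## References

T. W. Anderson. *An Introduction to Multivariate Statistical Analysis*, 2nd edition. Wiley, 1984.

R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. In *STOC*, 2016.

Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: A practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society B*, 57, 1995.

Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. *Annals of Statistics*, 29, 2001.

E. Bortolato and E. Roma. Copula e-values for conditional independence, with error control on the causal skeleton. arXiv:2612.10837, 2026.

R. Bourgon, R. Gentleman, and W. Huber. Independent filtering increases detection power for high-throughput experiments. *Proceedings of the National Academy of Sciences*, 107, 2010.

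T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Annals of Statistics*, 45, 2017.

C. Chan, A. Al-Bashabsheh, Q. Zhou, T. Kaced, and T. Liu. Info-clustering: A mathematical theory for data clustering. *IEEE Transactions on Molecular, Biological and Multi-Scale Communications*, 2, 2016.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

I. Csiszár and P. Narayan. Secrecy capacities for multiple terminals. *IEEE Transactions on Information Theory*, 50, 2004.

O. E. Dai, D. Cullina, and N. Kiyavash. Database alignment with Gaussian features. In *AISTATS*, 2019.

M. Gao, Y. Wang, and B. Aragam. Optimal structure learning and conditional independence testing. arXiv preprint, 2025.

M. Gastpar and E. Sula. Relaxed Wyner's common information. In *IEEE Information Theory Workshop*, 2019.

A. Ghoshal and J. Honorio. Information-theoretic limits of Bayesian network structure learning. In *AISTATS*, 2017.

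E. Jahn, V. Chandrasekaran, F. Eberhardt, and L. Schulman. Causal discovery with false positive error control. arXiv:2611.25376, 2026.

M. Kalisch and P. Bühlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *Journal of Machine Learning Research*, 8, 2007.

J. Li and Z. J. Wang. Controlling the false discovery rate of the association/causality structure learned with the PC algorithm. *Journal of Machine Learning Research*, 10:475–514, 2009.

C. Meek. Strong completeness and faithfulness in Bayesian networks. In *UAI*, 1995.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2001.

Y. Steinberg. Resolvability theory for the multiple-access channel. *IEEE Transactions on Information Theory*, 44, 1998.

E. V. Strobl, P. L. Spirtes, and S. Visweswaran. Estimating and controlling the false discovery rate of the PC algorithm using edge-specific p-values. *ACM Transactions on Intelligent Systems and Technology*, 10, 2019.

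M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81, 1995.

C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41, 2013.

L. Wasserman and K. Roeder. High-dimensional variable selection. *Annals of Statistics*, 37, 2009.

A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21, 1975.

G. Xu, W. Liu, and B. Chen. A lossy source coding interpretation of Wyner's common information. *IEEE Transactions on Information Theory*, 62, 2016.

T. Zrnic and W. Fithian. Locally simultaneous inference. *Annals of Statistics*, 52, 2024.

O. Zuk, S. Margel, and E. Domany. On the number of samples needed to learn the correct structure of a Bayesian network. In *UAI*, 2006.
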